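# Graph-by-Graph Round Complexity of Federated Multi-Task Learning with Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated multi-task learning (FMTL) fits one model per client and couples the models through a graph Laplacian. In this work, we study the number of communication rounds that strongly convex FMTL needs on a *given* graph, when $S$ of the $N$ clients are sampled per round and each takes $R$ local steps. First, we define two condition numbers from the resolvent of the Laplacian. Then, we propose an accelerated algorithm, AFedU, whose rate depends on these numbers and which needs neither bounded heterogeneity nor strong regularization. We also prove a lower bound for all randomized algorithms on every weighted graph. With exact gradients and small target error, the two bounds agree within a factor $O(1+\log(N/S))$, and within a constant factor when $R$ is bounded or large. With stochastic gradients, they agree up to logarithmic factors outside one explicit parameter range.

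**Index Terms**—Federated multi-task learning, Laplacian regularization, client sampling, acceleration, lower bounds.

## I. Introduction

Clients in federated learning (FL) rarely share a data distribution, so a single model may serve many of them poorly. FMTL [2] gives each client its own model and lets related clients influence each other. Dinh, Vu, Tran, Dao, and Zhang [1] encoded these relations by a Laplacian penalty and proposed FedU, which supports local steps and client sampling. Their main theorem, for strongly convex losses, requires a large regularization parameter. Its round count is at least cubic in the condition number, and its rate is sublinear on heterogeneous data even with exact gradients.

Accelerated FMTL methods are known when all clients take part in every round [3]–[5]. The accompanying lower bounds concern the complete graph or a graph chosen by an adversary. In FMTL, however, the graph is part of the input and only some clients are available in a round. To our knowledge, the round complexity in this setting has not been determined.

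This work makes three contributions:

- We identify a quantity $K$, computed from the resolvent of the Laplacian, that describes the joint effect of the graph, the regularization, client sampling, and local steps.
- We propose AFedU, which needs $O(K\log(1/\varepsilon))$ rounds with exact gradients. We also bound the effect of gradient noise. The result improves Theorem 1 of [1] for the server-based scheme under weaker assumptions.
- We prove that $K$ is also a lower bound on every weighted graph. In particular, graphs that are equally hard under full participation can differ polynomially under client sampling.

## II. Related Work

Below, the losses are $\alpha$-strongly convex and $\beta$-smooth, $\kappa=\beta/\alpha$, $L$ is the Laplacian, and $\eta$ is the regularization parameter. Logarithmic factors are omitted.

**Federated Multi-Task Learning.** Under full participation, Wang et al. [3] obtained $\sqrt\kappa$ rounds by preconditioning with the resolvent, and $\sqrt{1+\eta\|L\|/\alpha}$ rounds with local proximal steps. We use both ideas. The resolvent also appears in their statistical bounds and in those of [7]. Hanzely et al. [4] showed that the better of the two rates is optimal on the complete graph. Sadiev et al. [5] gave near-matching bounds for decentralized methods on a worst-case graph. Client sampling with variance reduction is analyzed in [6] for a nonconvex constrained variant, without acceleration. Moreau envelopes are used for personalization in [8], and [9] relates them to the complete-graph penalty. Our Lemma 1 extends that relation to all graphs.

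**Acceleration with Client Sampling.** For a single shared model, 5GCS [10] needs $N/S+\sqrt{N\kappa/S}$ rounds, and mini-batch Katyusha [11] needs $N/S+\sqrt{N\kappa}/S+\sqrt\kappa$ iterations. Katyusha with the preconditioner of [3] gives the quantity that we call $K(1)$. It does so with exact gradients and periodic access to all clients, and it gains nothing from local steps. Our algorithm combines Katyusha's momentum with a SAGA table [12]; see [13] for an earlier accelerated SAGA. Our local solver is a restarted accelerated stochastic method in the style of [14], and we treat its output as an inexact oracle in the spirit of [15]. Acceleration on envelopes followed by a final proximal step also appears in [16], for homogeneous interpolation problems.

**Lower Bounds.** We build on Nesterov's chain function [17] and its division between clients [18]. Random rotation with flattening is from [19], and the oracle that rarely reveals the next link is from [20]. The new step is to construct slowly decaying chain solutions on an arbitrary weighted graph (Lemma 8).

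## III. Federated Multi-Task Learning: A Resolvent View

### A. The Problem and the Communication Model

Let $L$ be the Laplacian of an undirected graph with nonnegative weights on $\mathcal N=\{1,\dots,N\}$, $N\ge2$. For $\eta\ge0$ and $W=(w_1,\dots,w_N)\in\mathbb R^{dN}$, we consider

$$\min_W\ J(W)=\sum_{k=1}^N F_k(w_k)+\frac\eta2\,W^T(L\otimes I_d)W. \tag{1}$$

The factor $1/2$ gives the gradient used in the algorithms and proofs of [1]. We denote the minimizer by $W^*$ and the minimum by $J^*$. An $N\times N$ matrix $A$ acts on $\mathbb R^{dN}$ as $A\otimes I_d$, and $\|W\|_A^2=\langle W,AW\rangle$.

**Assumption 1** (Smoothness and strong convexity). Each $F_k$ is $\beta$-smooth and $\alpha$-strongly convex, with $\alpha>0$.

**Assumption 2** (Bounded variance). Each oracle call at client $k$ uses a fresh sample and returns an unbiased estimate of $\nabla F_k$ with variance at most $\sigma_k^2$, where $\sum_k\sigma_k^2\le\sigma^2$.

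**Assumption 3** (Initial point). $\|\nabla J(0)\|^2\le\alpha\Delta$.

Assumption 3 only names a constant, which enters the round counts through a logarithm. Any other starting point can be translated to $0$.

In each round, a uniformly random set $\mathcal S$ of $S$ clients is drawn independently of the past. We write $\tau=S/N$. Each sampled client makes at most $R$ oracle calls. A query may depend on a random seed, on all answers from earlier rounds, and on that client's earlier answers in the current round. The output $\widehat W$ may depend on the seed and all answers.

For a fixed graph and fixed $\eta,S,R$, let $T^*(\varepsilon)$ be the least $T$ with the following property. In every dimension, some $T$-round algorithm achieves $\mathbb EJ(\widehat W)-J^*\le\varepsilon$ on all instances that satisfy Assumptions 1–3.

### B. Two Condition Numbers

Set
$$H=\alpha I+\eta L,\qquad G=H^{-1},\qquad \bar G=\max_kG_{kk}.$$
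For $r\in(0,\infty]$, let $\gamma_k(r)=\min\{\beta,\ H_{kk}+\beta/r^2\}$ and $\Gamma(r)=\mathrm{diag}(\gamma_k(r))$. We define a local and a network condition number,

$$\kappa_{\rm loc}(r)=\max_k\gamma_k(r)G_{kk},\qquad \kappa_{\rm net}(r)=\lambda_{\max}\big(G^{1/2}\Gamma(r)G^{1/2}\big),$$

and

$$K(r)=\frac NS\sqrt{1+\kappa_{\rm loc}(r)}+\sqrt{\kappa_{\rm net}(r)}. \tag{2}$$

Here $\gamma_k(r)$ is the curvature of client $k$ that $r$ local steps cannot remove. Only the local condition number is multiplied by $N/S$. The definition gives $K(r)\le K(1)\le3\sqrt\kappa/\tau$, and $K(r/m)\le mK(r)$ for $m\ge1$.

## IV. Federated Multi-Task Learning: Algorithm

### A. Parameters and an Equivalent Problem

Let $m=6+\lceil\log_4(N/S)\rceil$, and fix a step-size $0<s\le1/(2000K(R/m))$. For each client, put

$$b_k=\min\Big\{1,\frac{\tau^2}{\alpha G_{kk}}\Big\},\qquad \theta_k=\frac{\max\{\tau,b_k\}}2,\qquad p_k=\max\Big\{1000\,\gamma_k(R/m),\ \frac{\alpha b_k}{3200s^2}\Big\}.$$

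The numerical constants are not optimized. The clients in $\mathcal P=\{k:p_k<\beta\}$ will solve local proximal problems, and the others will compute mini-batch gradients. For $k\in\mathcal P$ we have $\gamma_k(R/m)<\beta$, so

$$p_k\ge1000H_{kk},\qquad p_k\ge1000\beta m^2/R^2. \tag{3}$$

Let $f_k=F_k-\frac\alpha2\|\cdot\|^2$ and $\psi_k(w,x)=f_k(w)+\frac{p_k}2\|w-x\|^2$. Define $\phi_k(x)=\min_w\psi_k(w,x)$ for $k\in\mathcal P$, and $\phi_k=f_k$ otherwise. In both cases $\phi_k$ is convex and $p_k$-smooth. Finally, set
$$B=\mathrm{diag}(\mathbb 1_{k\in\mathcal P}/p_k),\qquad Q=G-B,\qquad M=Q^{-1}.$$

**Lemma 1** (Envelope reformulation). *We have $Q\succ0$ and $M\succeq H$. The function $\widetilde J(z)=\sum_k\phi_k(z_k)+\frac12\|z\|_M^2$ has minimum $J^*$. If $w_k=z_k$ for all $k\notin\mathcal P$, then*

$$J(W)\le\widetilde J(z)+\sum_{k\in\mathcal P}\big[\psi_k(w_k,z_k)-\phi_k(z_k)\big]. \tag{4}$$

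*Proof.* See Appendix B. ∎

### B. AFedU: Accelerated Algorithm with Client Sampling

Algorithm 1 minimizes $\widetilde J$ and then recovers the client models. The server keeps a table $h$ of the latest client replies and solves one linear system in $H$ per round. Clients keep no state, and no round needs full participation.

**Algorithm 1: AFedU**

1. The server sets $z=y=u=h=0\in\mathbb R^{dN}$.
2. In each of $T$ rounds, with $+$ marking the new values:
   - The server computes, for all $k$,
   $$x_k=\frac{sz_k+\theta_k(1-s)y_k+(1-\theta_k)(\tau-s)u_k}{\theta_k+(1-\theta_k)\tau}.$$
   - Each $k\in\mathcal S$ runs $\mathrm{Local}_k(x_k,h_k)$ and returns its output $g_k$.
   - The server sets $\hat g_k=h_k+\mathbb 1_{k\in\mathcal S}(g_k-h_k)/\tau$ and
   $$z^+=\frac{z-sQ\hat g}{1+s},\qquad y_k^+=x_k+\frac s{\theta_k}(z_k^+-z_k),\qquad u^+=(1-\tau)u+\tau x.$$
   - The server sets $h_k^+=g_k$ for $k\in\mathcal S$, and $h_k^+=h_k$ otherwise.
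3. The server sets $o_k=\theta_ky_k+(1-\theta_k)u_k$ and $\widehat W=o-Bh$.
4. For $\lceil\tau^{-1}\log(2\kappa)\rceil$ more rounds, $o$ and $h$ stay fixed. When client $k$ is first sampled, $\hat w_k$ is replaced by the output $\hat w$ of $\mathrm{Local}_k(o_k,h_k)$.

**Algorithm 2: $\mathrm{Local}_k(x,h)$**

1. If $k\notin\mathcal P$, return $\hat w=x$ and the average $g$ of $R$ stochastic gradients of $f_k$ at $x$.
2. Otherwise, let $p=p_k$ and $A_r=r(r+1)/2$. For the phases $i=m,m-1,\dots,1$:
   - Set $n=n_i=\lfloor\frac R2(\frac1m+2^{-i})\rfloor$ and $v_0=\bar w_0=x-h/p$.
   - For $r=1,\dots,n$, draw a stochastic gradient $\tilde g_r$ of $f_k$ at $q_r=(A_{r-1}\bar w_{r-1}+rv_{r-1})/A_r$, and set
   $$v_r=\frac{3\beta v_0+pA_rx-\sum_{j\le r}j\tilde g_j}{3\beta+pA_r},\qquad \bar w_r=\frac{A_{r-1}\bar w_{r-1}+rv_r}{A_r}.$$
   - Set $h\leftarrow A_n^{-1}\sum_{r\le n}r\tilde g_r$.
3. Return $g=h$ and $\hat w=\bar w_n$.

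The weight $\theta_k$ controls how strongly the local errors of client $k$ accumulate. Although these weights differ between clients, substituting the updates shows that $o_k=\theta_ky_k+(1-\theta_k)u_k$ follows one common recursion:

$$o^+=(1-s)o+sz^+. \tag{5}$$

This identity lets us control the penalty term at the output.

## V. Federated Multi-Task Learning: Convergence Rate

In this section, $O$, $\Omega$, and $\Theta$ hide only absolute constants.

**Theorem 1** (Convergence of AFedU). *Suppose that Assumptions 1–3 hold. For every graph, every $\eta\ge0$, and every $0<s\le1/(2000K(R/m))$,*

$$\mathbb EJ(\widehat W)-J^*=O\big(\Delta e^{-sT/2}+s\mathcal V\big),\qquad \mathcal V=\frac N{SR}\sum_{k}G_{kk}\sigma_k^2+\frac1{\alpha R}\sum_{k\in\mathcal P}\sigma_k^2. \tag{6}$$

*Consequently, for $0<\varepsilon\le\Delta$ and a suitable $s$, AFedU has expected error at most $\varepsilon$ after a total of*

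$$O\left(\left[K(R/m)+\frac{N\bar G\sigma^2}{SR\varepsilon}+\min\Big\{K(1),\frac{\sigma^2}{\alpha R\varepsilon}\Big\}\right]\log\frac{2\kappa\Delta}\varepsilon\right) \tag{7}$$

*rounds.*

*Proof.* See Appendix D. ∎

**Theorem 2** (Lower bound on every graph). *Let $\beta\ge2\alpha$ and $0<\varepsilon\le\Delta/(25N\kappa)^4$. Fix any graph and any $\eta\ge0$, and suppose that $S\le N/2$ or $K(R)\ge100$. Then*

$$T^*(\varepsilon)=\Omega\left(K(R)\log\frac\Delta\varepsilon+\frac{N\bar G\sigma^2}{SR\varepsilon}+\frac1{\log(2S)}\min\Big\{\sqrt\kappa,\frac{\sigma^2}{\alpha R\varepsilon}\Big\}\right). \tag{8}$$

*Proof.* See Appendix E. ∎

In the excluded case, where $S>N/2$ and $K(R)<100$, AFedU needs only $O(\log(2\kappa\Delta/\varepsilon))$ rounds with exact gradients.

**Corollary 1** (Optimality). *Under the conditions of Theorem 2, the following hold.*

*(a) If $\sigma=0$, then (7) and (8) agree within a factor $O(m)$. If in addition $S=\Omega(N)$, or $R=O(1)$, or $R\ge m\sqrt{\beta/\min_kH_{kk}}$, then*
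$$T^*(\varepsilon)=\Theta\big(K(R)\log(\Delta/\varepsilon)\big).$$

*(b) If $\sigma>0$, they agree within a factor $O(\log(2S)\log(\Delta/\varepsilon))$ unless $\tau^2<\alpha\bar G<\tau$. In that range, the additional gap is $O((N/S)^{1/3})$.*

*Proof.* The condition on $\varepsilon$ makes $m$ and $\log\kappa$ of order at most $\log(\Delta/\varepsilon)$. For (a), use $K(R/m)\le mK(R)$. Each of the three extra conditions gives $K(R/m)=O(K(R))$.

For (b), let $a=\alpha\bar G$ and $X=\sigma^2/(\alpha R\varepsilon)$. The third term in the bracket of (7) is at most $X$, which is $\tau/a$ times the second term. It is also at most $1/\tau+(1+\sqrt a/\tau)\min\{\sqrt\kappa,X\}$. The additional gap is thus $O(1+\min\{\tau/a,\sqrt a/\tau\})$. This minimum is at most $1$ outside the stated range and at most $\tau^{-1/3}$ inside it. ∎

We now compare with FedU. Theorem 1 of [1] assumes $\eta\|L\|>2\beta$, and its exponential term needs at least order $\frac NS\kappa^2\eta\|L\|/\alpha\ge\frac NS\kappa^3$ rounds. Our bound holds for all $\eta$ and has $K\le3\frac NS\sqrt\kappa$.

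The bound of [1] also contains $\frac NS(\sigma^2/R+\sigma_2^2)/(\alpha\varepsilon)$, where $\sigma_2$ measures heterogeneity. (The factor $N$ appears in its proof and is absorbed into $\widetilde O$ in its statement.) In (7), the heterogeneity term is absent. The noise term is multiplied by at most $\alpha\bar G+\tau$, where $\alpha\bar G\in[1/N,1]$.

## VI. Examples

Consider unit-weight graphs of common degree $D$, with $R\ge m\sqrt\kappa$, and put $\bar\kappa=\min\{\beta,\alpha+\eta D\}/\alpha$. Then
$$K(R)=\Theta\Big(\frac NS\sqrt{1+\bar\kappa\,\alpha\bar G}+\sqrt{\bar\kappa}\Big).$$
On a vertex-transitive graph, $\bar G=\frac1N\sum_i(\alpha+\eta\lambda_i(L))^{-1}$. The standard Laplacian spectra give the following table, whose last three rows assume $\alpha\le\eta\le\beta$.

| Graph | Order of $K(R)$ |
|---|---|
| Complete | $\frac NS+\frac{\sqrt{N\bar\kappa}}S+\sqrt{\bar\kappa}$ |
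| Square torus, $N\ge\bar\kappa$ | $\frac NS\sqrt{\log(1+\bar\kappa)}+\sqrt{\bar\kappa}$ |
| Cycle, $N\ge\sqrt{\bar\kappa}$ | $\frac NS\bar\kappa^{1/4}+\sqrt{\bar\kappa}$ |
| Disjoint pairs | $\frac NS\sqrt{\bar\kappa}$ |

For $S=N$, every row reduces to the known rate $\sqrt{\bar\kappa}$ of [3], [4]. Under client sampling the rows separate, and Corollary 1 shows that each is optimal.

## VII. Conclusion

This work has bounded the round complexity of strongly convex FMTL from above and below on every weighted graph. Two condition numbers of the resolvent determine the exact-gradient complexity, up to a factor $O(1+\log(N/S))$ for intermediate $R$. With noise, a gap of at most $(N/S)^{1/3}$, apart from logarithms, remains when $\tau^2<\alpha\bar G<\tau$. AFedU uses a server, and nonconvex losses are not treated here.

## Appendix

### A. Technicalities

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_k$ for the $k$th unit vector of $\mathbb R^N$.

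**Lemma 2** (Resolvent). *The entries of $G$ are nonnegative, and $1/N\le\alpha G_{kk}\le1$. Moreover, $H\preceq2\,\mathrm{diag}(H_{kk})$ and $\Gamma(r)\preceq\kappa_{\rm net}(r)H$.*

*Proof.* For $t>\|H\|$, the series $G=t^{-1}\sum_{j\ge0}(I-H/t)^j$ has entrywise nonnegative terms. Since $H\mathbf 1=\alpha\mathbf 1$ and $H\succeq\alpha I$, we have $\mathbf 1\mathbf 1^T/N\preceq\alpha G\preceq I$. The last two claims follow from diagonal dominance and from the definition of $\kappa_{\rm net}$. ∎

**Lemma 3** (Smooth functions and envelopes).

*(a) Let $\phi$ be $p$-smooth, with $\phi(v)\ge\phi(x)+\langle g,v-x\rangle-E$ for all $v$. Then, for all $v$,*
$$\phi(v)\ge\phi(x)+\langle g,v-x\rangle-E+\tfrac1{2p}\|\nabla\phi(v)-g\|^2.$$
*In particular, $\|\nabla\phi(x)-g\|^2\le2pE$.*

*(b) For $k\in\mathcal P$, the minimizer of $\psi_k(\cdot,x)$ is $x-\nabla\phi_k(x)/p_k$, and $\|\nabla\phi_k(x)\|\le\|\nabla f_k(x)\|$.*

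*Proof.* (a) Apply the hypothesis at $v-(\nabla\phi(v)-g)/p$ and use smoothness.

(b) The minimizer $w$ satisfies the standard identities $\nabla\phi_k(x)=p_k(x-w)=\nabla f_k(w)$. Monotonicity of $\nabla f_k$ then gives $\langle\nabla f_k(x)-\nabla\phi_k(x),\nabla\phi_k(x)\rangle\ge0$. ∎

**Lemma 4** (Sampling variance). *Let $g_1,\dots,g_N,\mathcal S$ be independent, let $h$ be fixed, and let $\bar g=\mathbb Eg$. Then $\mathbb E\hat g=\bar g$ and*
$$\mathbb E\|\hat g-\bar g\|_Q^2\le\frac1\tau\sum_kG_{kk}\,\mathbb E\|g_k-h_k\|^2.$$

*Proof.* Unbiasedness is immediate. Two distinct clients are both sampled with probability $\tau_2\le\tau^2$. Hence
$$\mathbb E\|\hat g-h\|_Q^2=\frac1\tau\sum_kQ_{kk}\mathbb E\|g_k-h_k\|^2+\frac{\tau_2}{\tau^2}\Big(\|\bar g-h\|_Q^2-\sum_kQ_{kk}\|\bar g_k-h_k\|^2\Big).$$
Subtract $\|\bar g-h\|_Q^2$ and use $0\prec Q\preceq G$. ∎

### B. Proof of Lemma 1

By Lemma 2 and (3), $G\succeq\mathrm{diag}(1/(2H_{kk}))\succ B$. Thus $0\prec Q\preceq G$ and $M\succeq H$. We claim that

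$$\tfrac12\|W\|_H^2=\min_z\Big\{\tfrac12\|z\|_M^2+\sum_{k\in\mathcal P}\tfrac{p_k}2\|w_k-z_k\|^2:\ z_k=w_k\text{ for }k\notin\mathcal P\Big\}.$$

The point $z=QHW$ is feasible because $W-z=BHW$. It is optimal because $(Mz)_k=(HW)_k=p_k(w_k-z_k)$ for $k\in\mathcal P$. Its value is $\frac12\|HW\|_{Q+B}^2=\frac12\|W\|_H^2$, which proves the claim.

Since $J(W)=\sum_kf_k(w_k)+\frac12\|W\|_H^2$, it follows that $J(W)$ is the minimum of the right side of (4) over feasible $z$. Minimizing over $W$ as well gives $J^*=\min\widetilde J$. ∎

### C. Analysis of AFedU

**Lemma 5** (Local solver). *Let $k\in\mathcal P$, fix the inputs $x,h$, and put*
$$E=4^{-m}\frac{\|h-\nabla\phi_k(x)\|^2}{2p_k}+\frac{40\sigma_k^2}{p_kR}.$$
*Algorithm 2 makes at most $R$ oracle calls, and its outputs satisfy:*

*(a) $\phi_k(v)\ge\phi_k(x)+\langle\mathbb Eg,v-x\rangle-E$ for all $v$;*

*(b) $\mathbb E\|g-\nabla\phi_k(x)\|^2\le2p_kE$;*

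*(c) $\mathbb E\psi_k(\hat w,x)-\phi_k(x)\le E$.*

*Proof.* We drop the index $k$ and write $\psi=\psi_k(\cdot,x)$. Clearly $\sum_in_i\le R$. From (3) and $p<\beta$ we get $R>4m$. Therefore $n_i\ge R/(4m)+2^{-i-1}R$ and $n_i^2p\ge60\beta$.

Consider one phase with a fixed input $h$, and let $g=A_n^{-1}\sum_rr\tilde g_r$. The point $v_r$ minimizes the $(3\beta+pA_r)$-strongly convex function
$$\Lambda_r(w)=\frac{3\beta}2\|w-v_0\|^2+\sum_{j\le r}j\Big[f(q_j)+\langle\tilde g_j,w-q_j\rangle+\frac p2\|w-x\|^2\Big].$$
We have $\bar w_r-q_r=r(v_r-v_{r-1})/A_r$ and $r^2\le2A_r$. Smoothness and convexity thus give
$$A_r\psi(\bar w_r)\le A_{r-1}\psi(\bar w_{r-1})+r\Big[f(q_r)+\langle\nabla f(q_r),v_r-q_r\rangle+\frac p2\|v_r-x\|^2\Big]+\beta\|v_r-v_{r-1}\|^2.$$

Let $\delta_r=A_r\psi(\bar w_r)-\Lambda_r(v_r)$ and $\xi_r=\tilde g_r-\nabla f(q_r)$. By the strong convexity of $\Lambda_{r-1}$, Young's inequality, and $\beta>p$,
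$$\begin{aligned}\delta_r-\delta_{r-1}&\le-r\langle\xi_r,v_r-q_r\rangle-\frac{\beta+pA_{r-1}}2\|v_r-v_{r-1}\|^2\\&\le-r\langle\xi_r,v_{r-1}-q_r\rangle+\frac{r^2\|\xi_r\|^2}{2p(1+A_{r-1})}.\end{aligned}$$
The last line has expectation at most $2\sigma_k^2/p$. Since $\delta_0=0$, we get $\mathbb E\delta_n/A_n\le4\sigma_k^2/(pn)$.

Put $c=A_n^{-1}\sum_rr[f(q_r)-\langle\tilde g_r,q_r\rangle]$. Using $\Lambda_n(v_n)\le\Lambda_n(x-g/p)$ and $n^2p\ge60\beta$, we obtain
$$E_0:=\mathbb E\Big[\psi(\bar w_n)-c-\langle g,x\rangle+\frac{\|g\|^2}{2p}\Big]\le\frac{\mathbb E\|g-h\|^2}{20p}+\frac{4\sigma_k^2}{pn}. \tag{9}$$

Let $\bar g=\mathbb Eg$. Unbiasedness and convexity give $\mathbb Ec+\langle\bar g,w\rangle\le f(w)$ for every $w$. Adding $\frac p2\|w-v\|^2$ and minimizing over $w$ shows that
$$l(v):=\mathbb Ec+\langle\bar g,v\rangle-\frac{\|\bar g\|^2}{2p}\le\phi(v)\quad\text{for all }v.$$
Hence $E_0$ is a sum of three nonnegative terms:
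$$E_0=\big[\mathbb E\psi(\bar w_n)-\phi(x)\big]+\big[\phi(x)-l(x)\big]+\frac{\mathbb E\|g-\bar g\|^2}{2p}.$$
By Lemma 3(a), the middle term is at least $\|\bar g-\nabla\phi(x)\|^2/(2p)$. So (a)–(c) hold for this phase with $E_0$ in place of $E$.

In particular, $\mathbb E\|g-h\|^2\le4pE_0+2\|h-\nabla\phi(x)\|^2$, and (9) yields
$$E_0\le\frac14\cdot\frac{\|h-\nabla\phi(x)\|^2}{2p}+\frac{5\sigma_k^2}{pn}.$$
The next phase has input $g$, so (b) lets us iterate this inequality. The expected value of $E_0$ in the last phase is at most
$$4^{-m}\frac{\|h-\nabla\phi(x)\|^2}{2p}+\sum_{i=1}^m4^{1-i}\,\frac{5\sigma_k^2\,2^{i+1}}{pR}\le E,$$
where $h$ is now the original input. Averaging (a)–(c) over the earlier phases completes the proof. ∎

Next, let $\lambda_k=p_k$ for $k\in\mathcal P$, and $\lambda_k=\tau^2/(3200s^2G_{kk})$ otherwise. We have $s\le\tau/2\le\theta_k\le1/2$ and

$$p_k\le\lambda_k\le\frac{\tau^2}{3200s^2G_{kk}},\qquad s^2\,\mathrm{diag}\Big(\frac{p_k}{\theta_k}\Big)\preceq\frac M2,\qquad\frac{\theta_k}{p_k}\le1600s^2\max\Big\{\frac1\alpha,\frac{G_{kk}}\tau\Big\}. \tag{10}$$

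To check (10), omit the argument $R/m$. The first relation follows from $\gamma_kG_{kk}\le\tau^2K^2$ and $\alpha b_kG_{kk}\le\tau^2$. For the second, use $\theta_k\ge b_k/2$ and $\gamma_k/b_k\le\gamma_k+\alpha\kappa_{\rm loc}/\tau^2$. Lemma 2 then gives
$$s^2\,\mathrm{diag}(p_k/\theta_k)\preceq\Big[2000s^2\Big(\kappa_{\rm net}+\frac{\kappa_{\rm loc}}{\tau^2}\Big)+\frac1{1600}\Big]H\preceq\frac M2.$$
The third follows from $p_k\ge\alpha b_k/(3200s^2)$ and the definitions of $b_k$ and $\theta_k$.

Let $z^*$ minimize $\widetilde J$ and put $g_k^*=\nabla\phi_k(z_k^*)$, so that $z^*=-Qg^*$. Define
$$D_k(v)=\phi_k(v)-\phi_k(z_k^*)-\langle g_k^*,v-z_k^*\rangle\ge0.$$
Then $\widetilde J(z)-J^*=\sum_kD_k(z_k)+\frac12\|z-z^*\|_M^2$.

For the analysis only, let $\mu_k$ be a probability measure that starts as the point mass at $0$ and evolves by $\mu_k^+=(1-\tau)\mu_k+\tau\delta_{x_k}$. Its mean is $u_k$. Set
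$$\bar D_k=\int D_k\,d\mu_k,\qquad\bar h_k=\int\nabla\phi_k\,d\mu_k,\qquad Z_k=\|h_k-\bar h_k\|^2.$$
With $\Phi_k=\theta_kD_k(y_k)+(1-\theta_k)\bar D_k$, our potential is
$$\Psi=\frac{1+s}2\|z-z^*\|_M^2+\frac12\|o-z^*\|_M^2+\sum_k\Big(\Phi_k+\frac{Z_k}{100\lambda_k}\Big).$$
Convexity gives $D_k(o_k)\le\Phi_k$, and hence $\widetilde J(o)-J^*\le\Psi$.

**Lemma 6** (One round). *Conditionally on the past, $\mathbb E\Psi^+\le(1-s/2)\Psi+O(s^2\mathcal V)$.*

*Proof.* We may draw a reply $g_k$ for every client, independently of $\mathcal S$, and discard the unsampled ones. Put $\bar g_k=\mathbb Eg_k$ and
$$V_k=\|h_k-\nabla\phi_k(x_k)\|^2,\quad X_k=\mathbb E\|g_k-\nabla\phi_k(x_k)\|^2,\quad Y_k=\|\bar h_k-\nabla\phi_k(x_k)\|^2.$$
For $k\in\mathcal P$, let $E_k$ be as in Lemma 5. For $k\notin\mathcal P$, Lemma 5(a) holds with $E_k=0$, and $X_k\le\sigma_k^2/R$.

*Step 1: client terms.* By Lemma 3(a), for all $v$,
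$$D_k(x_k)\le D_k(v)+\langle\bar g_k-g_k^*,x_k-v\rangle+E_k-\frac{\|\nabla\phi_k(v)-\bar g_k\|^2}{2p_k}.$$
Take $v=z_k^*$, $v=y_k$, and $v\sim\mu_k$, with weights $s$, $\theta_k(1-s)$, and $(1-\theta_k)(\tau-s)\ge\tau/4$. The weights sum to $c_k=\theta_k+(1-\theta_k)\tau\le3\theta_k$. By the definition of $x_k$ and Jensen's inequality,
$$\begin{aligned}c_kD_k(x_k)\le{}&\theta_k(1-s)D_k(y_k)+(1-\theta_k)(\tau-s)\bar D_k+s\langle\bar g_k-g_k^*,z_k-z_k^*\rangle\\&+3\theta_kE_k-\frac\tau{8\lambda_k}\|\bar h_k-\bar g_k\|^2.\end{aligned}$$
Now use $\bar D_k^+=(1-\tau)\bar D_k+\tau D_k(x_k)$, and bound $D_k(y_k^+)$ by smoothness at $x_k$. This gives
$$\begin{aligned}\Phi_k^+\le{}&(1-s)\Phi_k+s\langle\bar g_k-g_k^*,z_k-z_k^*\rangle+s\langle\nabla\phi_k(x_k)-g_k^*,z_k^+-z_k\rangle\\&+\frac{s^2p_k}{2\theta_k}\|z_k^+-z_k\|^2+3\theta_kE_k-\frac\tau{8\lambda_k}\|\bar h_k-\bar g_k\|^2.\end{aligned} \tag{11}$$

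*Step 2: server terms.* We have $z^+-z=-s(z^+-z^*)-sQ(\hat g-g^*)$. Take the $M$-inner product with $z^+-z^*$, and apply convexity to (5). We obtain
$$\begin{aligned}\frac{1+s}2\|z^+-z^*\|_M^2+\frac12\|o^+-z^*\|_M^2\le{}&\frac12\|z-z^*\|_M^2+\frac{1-s}2\|o-z^*\|_M^2\\&-\frac12\|z^+-z\|_M^2-s\langle\hat g-g^*,z^+-z^*\rangle.\end{aligned} \tag{12}$$

*Step 3: inner products.* Sum (11) over $k$ and add (12). Since $\mathbb E\hat g=\bar g$, the inner products have total expectation
$$s\sum_k\mathbb E\langle\nabla\phi_k(x_k)-\bar g_k,z_k^+-z_k\rangle+\frac{s^2}{1+s}\mathbb E\|\hat g-\bar g\|_Q^2.$$
By Young's inequality, Lemmas 3(a) and 4, and (10), this is at most
$$\sum_k\Big[\theta_kE_k+\frac{s^2p_k}{2\theta_k}\mathbb E\|z_k^+-z_k\|^2+\frac{\tau(V_k+X_k)}{1600\lambda_k}\Big].$$
By (10), the term $-\frac12\|z^+-z\|_M^2$ absorbs all the terms in $\|z_k^+-z_k\|^2$.

*Step 4: the table.* Let $r_k=\nabla\phi_k(x_k)-\bar h_k$. The vector $h_k^+-\bar h_k^+$ equals $h_k-\bar h_k-\tau r_k$ if $k\notin\mathcal S$, and $g_k-\nabla\phi_k(x_k)+(1-\tau)r_k$ otherwise. Therefore
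$$\begin{aligned}\mathbb EZ_k^+&\le(1-\tau)\big[(1+\tau/2)Z_k+3\tau Y_k\big]+2\tau(X_k+Y_k)\\&\le(1-\tau/2)Z_k+5\tau Y_k+2\tau X_k.\end{aligned}$$

*Step 5: collecting terms.* We have $\|\bar h_k-\bar g_k\|^2\ge Y_k/2-X_k$. Also, $1/(1+s)$ and $1-\tau/4$ are both at most $1-s/2$. Steps 1–4 thus give $\mathbb E\Psi^+\le(1-s/2)\Psi+\sum_k\Xi_k$, where
$$\Xi_k=4\theta_kE_k+\frac\tau{\lambda_k}\Big[\frac{V_k+X_k}{1600}-\frac{Y_k}{16}+\frac{X_k}8-\frac{Z_k}{400}+\frac{Y_k}{20}+\frac{X_k}{50}\Big].$$
Since $V_k\le2Z_k+2Y_k$,
$$\Xi_k\le4\theta_kE_k+\frac\tau{\lambda_k}\Big[\frac{X_k}4-\frac{V_k}{1600}\Big].$$

For $k\notin\mathcal P$, this is at most $800s^2G_{kk}\sigma_k^2/(\tau R)$. For $k\in\mathcal P$, Lemma 5(b), $\tau\le2\theta_k\le1$, and $4^{-m}\le\tau/4096$ give
$$\Xi_k\le5\theta_kE_k-\frac{\tau V_k}{1600p_k}\le\frac{200\,\theta_k\sigma_k^2}{p_kR}.$$
The last relation in (10) now shows that $\sum_k\Xi_k=O(s^2\mathcal V)$. ∎

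### D. Convergence of AFedU (Proof of Theorem 1)

We have $\widetilde J(0)-J^*\le J(0)-J^*\le\Delta/2$. Initially, Lemma 3(b) gives $\sum_kZ_k\le\|\nabla J(0)\|^2\le\alpha\Delta$. Since $\lambda_k\ge\alpha$, the initial potential is at most $2\Delta$. By Lemma 6, after $T$ rounds,
$$\mathbb E\Psi\le2\Delta e^{-sT/2}+O(s\mathcal V). \tag{13}$$

Condition on the state at that time. For $k\in\mathcal P$, put $V_k'=\|h_k-\nabla\phi_k(o_k)\|^2$. Lemma 3(a) gives $\|\nabla\phi_k(v)-g_k^*\|^2\le2p_kD_k(v)$. Passing through $\bar h_k$ and $g_k^*$, we get
$$V_k'\le3Z_k+6p_k\bar D_k+6p_kD_k(o_k).$$
Hence $\sum_{k\in\mathcal P}V_k'/p_k=O(\Psi)$.

Client $k$ is missed in Step 4 of Algorithm 1 with probability at most $1/(2\kappa)$. In that case, Lemma 3(b) and the $2\beta$-smoothness of $\psi_k(\cdot,o_k)$ bound its gap by $\beta V_k'/p_k^2\le\kappa V_k'/p_k$. Otherwise Lemma 5(c) applies. Therefore
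$$\mathbb E\psi_k(\hat w_k,o_k)-\phi_k(o_k)\le\frac{V_k'}{p_k}+\frac{40\sigma_k^2}{p_kR}.$$
Since $\theta_k\ge s$, (10) shows that the last terms sum to $O(s\mathcal V)$. Now (4) with $z=o$ and (13) prove (6).

For (7), let $1/s$ be a sufficiently large absolute constant times the bracket in (7). If the minimum there equals $K(1)$, then
$$\frac\beta{\alpha b_k}=\max\Big\{\kappa,\frac{\beta G_{kk}}{\tau^2}\Big\}\le K(1)^2\le\frac1{3200s^2},$$
so $\mathcal P$ is empty. In either case, the noise term of (6) is at most $\varepsilon/2$. Taking $T=O(s^{-1}\log(2\Delta/\varepsilon))$ and adding the rounds of Step 4 proves (7). ∎

### E. Lower Bound on Every Graph (Proof of Theorem 2)

The notation of this appendix is independent of Algorithms 1 and 2. A *chain* consists of:

- sets $\mathcal A_j\subseteq\mathcal N$, $j\ge0$, that depend only on the parity of $j$, with coordinate projections $\Pi_j$;
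- numbers $0<c\le\beta/10$ and $\nu>0$;
- a nonzero vector $v\in\mathbb R^N$ supported on $\mathcal A_0\cup\mathcal A_1$.

Let $q\in(0,1)$ solve $q+1/q-2=1/\nu$. Put $y_j=q^j\Pi_jv$ and $x_j=G(y_{j-1}-y_j)$. A chain is required to satisfy
$$y_j=c\,\Pi_j(x_j-x_{j+1})\quad\text{for all }j\ge1. \tag{14}$$

Any nonzero multiple of $v$ gives another chain. Writing $1/\nu=4\sinh^2(\frac12\log q)$ shows that
$$q\ge e^{-1/\sqrt\nu},\qquad\frac{1-q}{1+q}=\frac1{\sqrt{1+4\nu}}. \tag{15}$$
Applying (14) at $j=\ell+1$ and $j=\ell+2$ gives
$$\sum_{j>\ell}\|x_j\|^2\ge\frac{\|y_{\ell+1}\|^2+\|y_{\ell+2}\|^2}{4c^2}\ge\frac{q^{2\ell+4}\|v\|^2}{4c^2}. \tag{16}$$

We may assume that each sampled client makes exactly $R$ calls. Given $\pi\in(0,1]$, attach an independent coin $\zeta\sim\mathrm{Bernoulli}(\pi)$ to each call, and define *levels* as follows. Start from $\ell_0=1$. In round $t+1$, each sampled client begins at level $\ell_t$. A call of client $k$ raises its level from $j$ to $j+1$ if $k\in\mathcal A_j$ and $\zeta=1$. Let $\ell_{t+1}$ be the largest level reached in that round. The levels depend only on the sampled sets and the coins.

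**Lemma 7** (Hard instance). *Let $\beta\ge2\alpha$, and fix a chain, $\pi$, and $T$. In a sufficiently large dimension, every $T$-round algorithm has an instance satisfying Assumption 1, with $\|\nabla J(0)\|\le\|v\|$ and unbiased oracles of variance $\sigma_k^2\le3\|v\|_\infty^2(1-\pi)/\pi$, on which*
$$\mathbb EJ(\widehat W)-J^*\ge\frac\alpha4\,\mathbb E\sum_{j>\ell_T}\|x_j\|^2.$$

*Proof.* We will choose $n>TR+2$ large, then $\delta>0$ small, and then $d$ large. Constants in $O(\delta)$ may depend on $n$ and the fixed parameters, but not on $d$.

*Construction.* Let $\mathbf e_1,\dots,\mathbf e_n$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $\omega=\|v\|_\infty$ and $\rho(w)=\sqrt{1+\|w\|^2}$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{c\max\{t,0\},\omega\}$. Set
$$F_k(w)=\Big(\frac\alpha2+\delta n\omega\Big)\|w\|^2-y_{0,k}\langle\mathbf e_1,w\rangle+\sum_{1\le j<n:\ k\in\mathcal A_j}\chi\big(|\langle\mathbf e_j-\mathbf e_{j+1},w\rangle|-2\delta\rho(w)\big).$$

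We call the $j$th summand *link $j$*. It vanishes near the kink of the absolute value, so its gradient is locally Lipschitz. We have $\|\nabla\rho\|\le1$ and $0\preceq\nabla^2\rho\preceq I$. Along any line with unit direction $a$, the second derivative of link $j$ therefore lies almost everywhere in
$$\big[-2\delta\omega,\ c(|\langle\mathbf e_j-\mathbf e_{j+1},a\rangle|+2\delta)^2\big].$$
Since $\sum_j\langle\mathbf e_j-\mathbf e_{j+1},a\rangle^2\le4$, the function $F_k$ is $\alpha$-strongly convex, and its smoothness constant is at most $\alpha+4c+O(\delta)\le\beta$. Also, $\|\nabla J(0)\|=\|y_0\|\le\|v\|$.

*Minimizer.* Let $W^\circ=\sum_{j\le n}x_j\otimes\mathbf e_j$. Suppose first that $\delta=0$. By (14) and $\|y_j\|_\infty\le\omega$, every link is in its quadratic range at $W^\circ$. The $\mathbf e_j$-component of $\nabla J(W^\circ)$ is then $Hx_j-y_{j-1}+y_j=0$ for $j<n$, and $-y_n$ for $j=n$. For $\delta>0$, strong convexity thus gives
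$$\|W^*-W^\circ\|\le\|y_n\|/\alpha+O(\delta). \tag{17}$$

*Oracle.* Let $\iota(w)$ be the largest $j$ with $|\langle\mathbf e_j,w\rangle|>\delta\rho(w)$, or $0$ if there is none. Links with index above $\iota(w)$ have zero gradient at $w$. The oracle returns $\nabla F_k(w)$ with the gradient of link $\iota(w)$, if present, multiplied by $\zeta/\pi$. It is unbiased, and its variance is at most $(\sqrt2+2\delta)^2\omega^2(1-\pi)/\pi$.

*Information.* Consider a simulated run in which each call is answered by the same formula, but with $\mathbf e_i$ replaced by $0$ for all $i$ above the client's level after that call. If a query $w$ made at level $j$ has $\iota(w)\le j$, then the simulated and true answers coincide. Indeed, the only link that can involve a vector beyond $\mathbf e_j$ is link $j$. It contributes only if $k\in\mathcal A_j$ and $\zeta=1$, and then the level rises.

Condition on the seed, the sampled sets, and the coins. In the simulated run, a query $w$ at level $j$ is a function of $\mathbf e_1,\dots,\mathbf e_j$. The same holds for each block of the output, with $j=\ell_T$. Given these vectors, each later $\mathbf e_i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
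$$\mathbb P\big(|\langle\mathbf e_i,w\rangle|>\delta\rho(w)\big)\le\frac1{(d-n)\delta^2}.$$
Hence, outside an event of probability at most $n(TSR+N)/((d-n)\delta^2)$, the two runs coincide and $\iota(\hat w_k)\le\ell_T$ for all $k$.

*Error.* Let $P$ project each block onto the span of $\{\mathbf e_i:\ell_T<i\le n\}$. Outside that event,
$$\|P\widehat W\|\le\delta\sqrt n\big(\sqrt N+\|W^\circ\|+\|\widehat W-W^\circ\|\big).$$
Since $\|\widehat W-W^\circ\|\ge\|PW^\circ\|-\|P\widehat W\|$, we get
$$(1+\delta\sqrt n)\|\widehat W-W^\circ\|\ge\Big(\sum_{\ell_T<j\le n}\|x_j\|^2\Big)^{1/2}-O(\delta).$$

Now $\ell_T\le1+TR$, the tails in (16) are positive and finite, and $y_n\to0$. By (17), for large $n$ and small $\delta$,
$$\|\widehat W-W^*\|^2\ge\frac34\sum_{j>\ell_T}\|x_j\|^2$$
outside the exceptional event. For large $d$, that event carries at most one third of the expected tail. Strong convexity gives the claimed bound on average over frames, and hence for some fixed frame. ∎

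**Lemma 8** (Chains on an arbitrary graph). *Let $c=\beta/10$.*

*(a) For every $k$, there is a chain with $\mathcal A_0=\mathcal A_1=\{k\}$ and $\nu=cG_{kk}$.*

*(b) There is a chain with $\mathcal A_0=\mathcal A_1=\mathcal N$, $v=\mathbf 1$, and $\nu=c/\alpha$. This also holds for every smaller $c>0$.*

*(c) If $\kappa_{\rm loc}(\infty)\ge63$, there is a chain with $|\mathcal A_1|=1$, $\mathcal A_0=\mathcal N\setminus\mathcal A_1$, and $\nu\ge\kappa_{\rm loc}(\infty)/63$.*

*(d) If $\kappa_{\rm net}(\infty)\ge63$, there is a chain with $\mathcal A_0=\mathcal N\setminus\mathcal A_1$ and $\nu\ge\kappa_{\rm net}(\infty)/63$.*

*Proof.* When $\mathcal A_0=\mathcal A_1$, condition (14) reads $\nu v=c\,\Pi_0Gv$. This proves (a), with $v=\mathbf 1_k$, and (b).

For (c) and (d), we omit the argument $\infty$. For a nonzero $\xi\in\mathbb R^N$, let $|\xi|$ be its entrywise absolute value, and put
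$$\mathcal R(\xi)=\frac{|\xi|^TG|\xi|}{\xi^T(G+I/\beta)\xi}.$$
We first show that any $\xi$ with $\mathcal R(\xi)>1$ gives a chain. Let $\mathcal A_1=\{k:\xi_k>0\}$, and let $\mathcal A_0$ be its complement. Put $U=\Pi_1-\Pi_0$ and
$$G_\times=\Pi_0G\Pi_1+\Pi_1G\Pi_0=\tfrac12(G-UGU).$$
The even and odd cases of (14) together are equivalent to
$$G_\times v=\nu\,(I/c+2UGU)\,v.$$
This is a symmetric generalized eigenvalue problem with a positive definite matrix on the right. Take its largest eigenvalue $\nu$ and a corresponding eigenvector $v$. Since $U|\xi|=\xi$, the Rayleigh quotient at $|\xi|$ gives
$$\nu\ge\frac{|\xi|^TG|\xi|-\xi^TG\xi}{2(10\|\xi\|^2/\beta+2\xi^TG\xi)}\ge\frac{\mathcal R(\xi)-1}{20}>0.$$
For $t\ge63$ we have $(t/3-1)/20\ge t/63$. It remains to find $\xi$ with $\mathcal R(\xi)\ge\kappa_{\rm loc}/3$ in (c), and with $\mathcal R(\xi)\ge\kappa_{\rm net}/3$ in (d).

Let $\xi^{(k)}=H\mathbf 1_k$. Its only positive entry is $H_{kk}$, and the absolute values of its other entries sum to at most $H_{kk}$. Hence
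$$(\xi^{(k)})^T(G+I/\beta)\xi^{(k)}\le H_{kk}+2H_{kk}^2/\beta\le3H_{kk}^2/\gamma_k. \tag{18}$$
Because $G$ is entrywise nonnegative, $|\xi^{(k)}|^TG|\xi^{(k)}|\ge H_{kk}^2G_{kk}$. Thus $\mathcal R(\xi^{(k)})\ge\gamma_kG_{kk}/3$, which proves (c).

For (d), let $\varphi$ minimize $\varphi^TH\varphi$ subject to $\varphi^T\Gamma\varphi=1$. The minimum is $1/\kappa_{\rm net}$. Taking absolute values does not increase $\varphi^TH\varphi$, so we may assume $\varphi\ge0$. With independent uniform signs $\varsigma_k$, set
$$\xi=\sum_k\varsigma_k\frac{\gamma_k\varphi_k}{H_{kk}}\,\xi^{(k)},$$
which is nonzero because $H$ is invertible. By (18),
$$\mathbb E\,\xi^T(G+I/\beta)\xi\le3\sum_k\gamma_k\varphi_k^2=3.$$
Also, $\mathbb E|\xi_k|\ge\mathbb E[\varsigma_k\xi_k]=\gamma_k\varphi_k$, so $\mathbb E\langle|\xi|,\varphi\rangle\ge1$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\,|\xi|^TG|\xi|\ge\frac{\mathbb E\langle|\xi|,\varphi\rangle^2}{\varphi^TH\varphi}\ge\kappa_{\rm net}.$$
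Some choice of signs therefore has $\mathcal R(\xi)\ge\kappa_{\rm net}/3$. ∎

We now prove Theorem 2. Let $T=T^*(\varepsilon)$. It suffices to bound $T$ from below by each term of (8) separately.

*Step 1: sampling and statistical terms.* Choose $k$ with $G_{kk}=\bar G$ and a unit vector $\mathbf e$. Give every client the loss $\frac\alpha2\|w\|^2$, and add $\pm\vartheta\langle\mathbf e,w\rangle$ at client $k$. The two minimizers are $\mp\vartheta G\mathbf 1_k\otimes\mathbf e$, so the two errors of any $W$ sum to at least $\vartheta^2\bar G$. Let $\mathrm{TV}$ be the total variation distance between the two transcripts. Then
$$2\varepsilon\ge\vartheta^2\bar G(1-\mathrm{TV}). \tag{19}$$

First take exact gradients and $\vartheta^2=\alpha\Delta$. The transcripts agree unless $k$ is sampled, so (19) gives $(1-\tau)^T\le2N\varepsilon/\Delta$. Hence $T\ge1$. If $\tau\le1/2$, then $1-\tau\ge e^{-2\tau}$, and
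$$T\ge\frac1{4\tau}\log\frac\Delta\varepsilon. \tag{20}$$

Next, for $\sigma>0$, take $\vartheta^2=4\varepsilon/\bar G\le\alpha\Delta$. Add Gaussian noise of variance $\sigma^2$ in direction $\mathbf e$ at client $k$ only. Then (19) gives $\mathrm{TV}\ge1/2$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $2\vartheta^2\tau RT/\sigma^2$. Pinsker's inequality yields $T\ge\bar G\sigma^2/(16\tau R\varepsilon)$, which gives the second term of (8).

*Step 2: the term $K(R)$.* Take a chain with $c=\beta/10$ and $\nu\ge1$, scaled so that $\|v\|^2=\alpha\Delta$. Let $\pi=1$, so that gradients are exact. Suppose that $\mathbb E\ell_T\le1+\varrho T$. Lemma 7, (15), (16), and Jensen's inequality give
$$\varepsilon\ge\frac\Delta{\kappa^2}\exp\Big(-6-\frac{2\varrho T}{\sqrt\nu}\Big).$$
Since $e^6\kappa^2\le\sqrt{\Delta/\varepsilon}$, it follows that
$$T\ge\frac{\sqrt\nu}{4\varrho}\log\frac\Delta\varepsilon. \tag{21}$$

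For the chains (a)–(d) of Lemma 8, we can take $\varrho=\tau R$, $R$, $2\tau$, and $1$, respectively. The first two values count oracle calls. In (c) and (d), no client holds two consecutive links, so the level rises by at most one per round. In (c), an odd level can be left only when the single client of $\mathcal A_1$ is sampled.

On the other hand, $\gamma_k(R)\le\gamma_k(\infty)+\beta/R^2$ implies
$$K(R)\le\frac1\tau+\frac{\sqrt{\beta\bar G}}{\tau R}+\frac{\sqrt\kappa}R+\frac{\sqrt{\kappa_{\rm loc}(\infty)}}\tau+\sqrt{\kappa_{\rm net}(\infty)}.$$
Consider any of the last four terms. If its radicand is at least $63$, then (21) for the corresponding chain shows that the term is $O(T/\log(\Delta/\varepsilon))$. Otherwise the term is at most $8/\tau$.

If $\tau\le1/2$, then (20) covers $1/\tau$ and these small terms. If $\tau>1/2$, they sum to at most $66\le\frac23K(R)$. In both cases, $T=\Omega(K(R)\log(\Delta/\varepsilon))$.

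*Step 3: the last term.* Let $\sigma>0$, $\varrho=2+\log S$, and $\nu=(2\varrho T)^2$. If $\alpha\nu>\beta/10$, then $T=\Omega(\sqrt\kappa/\varrho)$ and we are done.

Otherwise, use chain (b) with $c=\alpha\nu$ and $\pi=1/R$, scaled so that $\|v\|^2=\min\{\alpha\Delta,\sigma^2/(3R)\}$. Since $v$ is a multiple of $\mathbf 1$, the instance of Lemma 7 satisfies Assumptions 1–3.

In one round, the level rises by the maximum of $S$ variables with law $\mathrm{Binomial}(R,1/R)$. The expectation of this maximum is at most $\log(Se^{e-1})\le\varrho$. Thus $\mathbb E\ell_T\le1+\varrho T$, and $\mathbb Eq^{2\ell_T}\ge e^{-2}$. Here $x_j=q^{j-1}(1-q)v/\alpha$, so Lemma 7 and (15) give
$$\varepsilon\ge\frac{\|v\|^2}{4\alpha}\cdot\frac{\mathbb Eq^{2\ell_T}}{\sqrt{1+4\nu}}\ge\frac{\|v\|^2}{150\,\alpha\varrho T}.$$
Since $\Delta/\varepsilon\ge\sqrt\kappa$, we conclude that
$$T\ge\frac1{450\varrho}\min\Big\{\sqrt\kappa,\frac{\sigma^2}{\alpha R\varepsilon}\Big\}.$$
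This completes the proof of (8). ∎
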